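\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Fr}{\mathrm F}
\newcommand{\EFT}{Exponential-Family-Testing}
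\allowdisplaybreaks

\title{Identity Testing in Exponential Families\\ with Sublinearly Many Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $q$ be a known member of an exponential family with $D$ parameters. Given samples from an
unknown member $p$, we want to decide whether $p=q$ or $p$ is $\eps$-far from $q$ in total variation
distance. Learning $p$ does this with $O(D/\eps^2)$ samples. We show that, for every base measure,
every choice of sufficient statistics and every $q$,
\[
O\big(\sqrt D/\eps^2\big)+\widetilde O\big(D^{3/4}\sqrt{\log R}\,/\eps\big)
\]
samples suffice, where $R\ge2$ is any upper bound on $\KL(q\|p)$. Thus testing needs polynomially
fewer samples than the learning bound unless this divergence is exponentially large. The bound is
optimal when $\eps$ is slightly below $D^{-1/4}$ and $R$ is polynomial. For Ising models on $d$
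vertices with polynomially bounded weights, on any graph, it gives identity and independence testers
with $O(d/\eps^2)+\widetilde O(d^{3/2}/\eps)$ samples, whereas learning takes $\Theta(d^2/\eps^2)$.
The main step is to show that the members of an exponential family that pass two mean tests form a
set of small metric entropy.
\end{abstract}

\section{Introduction}

A central aim of distribution testing is to check a hypothesis with far fewer samples than it takes
to learn the distribution. For several families with $D$ parameters the saving is quadratic: learning
takes $\Theta(D/\eps^2)$ samples and identity testing takes $\Theta(\sqrt D/\eps^2)$. Examples include
distributions on $D+1$ points~\cite{Pan08,VV17}, Gaussians with identity covariance~\cite{IS03},
product distributions~\cite{CDKS17} and, for the uniform reference, monomer-dimer models on
bounded-degree graphs~\cite{YY26}.

These are all exponential families. The learning bound has a common explanation: the sets on which
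one density exceeds another have VC dimension at most $D+1$, so $O(D/\eps^2)$ samples always
suffice~\cite{DL01,DMR20}. The testing bounds, in contrast, were proved one family at a time. This
paper asks whether the saving is also a general property of exponential families.

Let $q$ be a distribution on a measurable space $\cX$, and let $T_1,\dots,T_D$ be measurable real
functions. For $R\ge2$, let $\cE_R$ be the set of distributions $p$ such that
\[
\frac{dp}{dq}=\exp\Big(\theta_0+\sum_{i=1}^D\theta_iT_i\Big)\ \text{ for some }\theta\in\R^{D+1},
\qquad\text{and}\qquad \KL(q\|p)\le R .
\]
Every exponential family containing $q$ can be written in this form with $q$ as its base measure. We
assume nothing about the tails or the moments of the $T_i$.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{Problem:} \EFT

\smallskip
\textbf{Input:} $q$, $T_1,\dots,T_D$, $R\ge2$, $\eps\in(0,1/2]$, and i.i.d.\ samples from an unknown $p$.

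\smallskip
\textbf{Output:} With probability at least $2/3$,
\begin{itemize}
\item (Completeness) ``ACCEPT'' if $p=q$;
\item (Soundness) ``REJECT'' if $p\in\cE_R$ and $\TV(p,q)\ge\eps$.
\end{itemize}}}
\medskip

The best-studied case without a square-root bound is the Ising model on $d$ vertices, where
$D=\Theta(d^2)$. For weights of size at most $\beta$, Daskalakis, Dikkala and Kamath~\cite{DDK19} test
identity and independence with $\widetilde O(d^4\beta^2/\eps^4)$ samples (after converting their
guarantee to total variation). They obtain better bounds for forests, for ferromagnets and at high
temperature. Learning gives $O(d^2/\eps^2)$, and Devroye, Mehrabian and Reddad~\cite{DMR20} showed that
learning needs this many samples. Testers for other structured classes have recently been derived
from families of distinguishers~\cite{BDF26}. To our knowledge, at constant $\eps$ no $o(D)$ bound was
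known for general exponential families, and no $o(d^2)$ bound was known for Ising models at arbitrary
temperature.

\paragraph{Approach of \cite{DKP23}}
The mean of the sufficient statistics determines a member of the family, so it is natural to test
that mean. The usual obstacle is that the variance of the test statistic under $p$ is unknown; this
is the main technical difficulty in~\cite{DDK19}. Following~\cite{CCKLW21}, Diakonikolas, Kane and
Pensia~\cite{DKP23} showed that the obstacle disappears for Gaussians with unknown covariance. They take
the inner product $Z$ of two independent empirical means and reject when $|Z|$ is large. By
anti-concentration, a large variance under $p$ can only help the tester.

For a general exponential family there is a second obstacle. The variance of $\log(dp/dq)$ under $q$
may come from a few rare points that have little to do with the set on which $p$ and $q$ differ. Then
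$p$ can be far from $q$ although its mean is too close to that of $q$ for a mean test to notice. We
show that such distributions are necessarily few.

\paragraph{Our Result}
Throughout, put $L=\sqrt{\log(D/\eps)\log(DR/\eps)}$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every $q$ and $T_1,\dots,T_D$, \EFT\ can be solved with
\[
n=C\Big(\frac{\sqrt D}{\eps^2}+\frac{D^{3/4}\,L\log^2(1/\eps)}{\eps}\Big)
\]
samples. The tester errs with probability at most $1/10$. Its completeness holds for every
distribution $p$, in the family or not, with $\chi^2(p\|q)\le\sqrt D/n$.
\end{theorem}

For constant $\eps$, the bound is $D^{3/4+o(1)}$ when $R\le\exp(D^{o(1)})$. It remains polynomially
smaller than $D$ up to $R=\exp(D^{1/2-\Omega(1)})$. When $\eps L\log^2(1/\eps)\le D^{-1/4}$, it is
$O(\sqrt D/\eps^2)$, which is optimal already for uniformity testing~\cite{Pan08}.

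A Markov random field of order $k$ is a distribution on $\{\pm1\}^d$ proportional to $e^{f}$, where $f$
is a multilinear polynomial of degree at most $k$ without constant term. Its weights are the
coefficients of $f$. Ising models are the case $k=2$.

\begin{corollary}\label{cor:ising}
Fix $k\ge2$, and let $p$ be an unknown Markov random field of order $k$ on $\{\pm1\}^d$ with weights in
$[-\beta,\beta]$. Each of the following can be tested in total variation distance with
\[
O\big(d^{k/2}/\eps^2\big)+\widetilde O\big(d^{3k/4}\sqrt{\log(2+\beta)}\,/\eps\big)
\]
samples: (i) whether $p$ equals a given Markov random field of order $k$, and (ii) whether $p$ is a
product distribution. Here $\widetilde O$ hides powers of $\log(d/\eps)$.
\end{corollary}

To delimit Theorem~\ref{thm:main}, we also give an example showing that its second term cannot be
dropped, even when $R$ is polynomial in $D$.

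\begin{proposition}\label{prop:lower}
Fix $\gamma>0$. For all large $D$ and all $\eps\le1/4$, there is an instance of \EFT\ with
$R=D^{O_\gamma(1)}$ that requires $\Omega_\gamma(D^{2/3-\gamma}/\eps)$ samples.
\end{proposition}

The tester is Algorithm~\ref{alg:tester}. In each round it rescales the sufficient statistics, tests
their first and second moments, and compares $p$ with $q$ on a precomputed list of sets. A round deals
with all of the remaining domain except a part of small mass, which is passed to the next round.

\begin{algorithm}[ht]
\caption{ExponentialFamilyTester}\label{alg:tester}
\begin{algorithmic}[1]
\Statex \textbf{Input}: $q$, $T_1,\dots,T_D$, $R$, $\eps$, and $n$ samples from $p$ (shared by all rounds).
\Statex \textbf{Output}: ``ACCEPT'' or ``REJECT''.
\State Set $m=D+1$, $J=\lceil\log_2(2/\eps)\rceil$ and $\Omega=\cX$.
\For{$j=0,\dots,J-1$}
\State Set $\alpha=2^{-j}$, $K=\frac{2m}{\alpha}$, $\eta=\frac{\eps}{16}\big(2^{-j/4}+\frac1J\big)$ and
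$\delta^2=\min\big\{\frac{\eta^2}{320^2\alpha},\frac{\eta}{m^{1/4}L}\big\}$.
\State Take $\phi$ and $F\subseteq\Omega$ from Lemma~\ref{lem:scale}, and $\cN$ from Lemma~\ref{lem:net}.
\State Let $\cA$ consist of $\Omega$ and the sets $F\cap\{d\hat p/dq>1\}$ and $F\cap\{d\hat p/dq<1\}$, $\hat p\in\cN$.
\State \emph{Moment test}: apply Lemma~\ref{lem:mean} to $\Psi=(\phi,\phi\phi^\top/\sqrt K)/\sqrt2$ with accuracy $\delta/\sqrt2$.
\State \emph{Scan test}: reject if the frequency of some $A\in\cA$ differs from $q(A)$ by more than $\eta/8$.
\State Run each test $O(j+1)$ times. If either rejects in most runs, \Return ``REJECT''.
\State Replace $\Omega$ by $\Omega\setminus F$.
\EndFor
\State \Return ``ACCEPT''.
\end{algorithmic}
\end{algorithm}

\paragraph{Our Technique}
Take $\eps$ constant and ignore logarithms. After a linear change of coordinates and a down-weighting
of outliers, the statistics become a vector $\phi$ with $\|\phi\|^2=O(D)$ and $\E_q\phi\phi^\top\approx I$.
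The statistic of~\cite{DKP23} turns out to be anti-concentrated for every distribution of bounded
vectors. With $\sqrt D/\delta^2$ samples it therefore rejects $p$, unless the mean of $\phi$ has moved by
at most $\delta$ and its second moment by at most $\delta\sqrt D$ in Frobenius norm.

Consider two members of the family that survive these tests, and let $v$ be the difference of their
parameters. Their means nearly agree, and this forces $\langle v,\phi\rangle$ to have $L^1$ norm
$O(\delta\|v\|)$ when $v$ is long. Their second moments are close to $I$, so the $L^2$ norm is about $\|v\|$,
outside of $\delta^2D$ exceptional directions. Hence $\langle v,\phi\rangle$ behaves like a sparse function,
and such functions have only about $\delta^2D$ degrees of freedom. A version of this argument works
around every survivor and at every scale above $\delta$. The survivors thus have a net of size
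$\exp(\delta^2D\log R)$, and $\delta^2D\log R$ samples are enough to scan it. Balancing the two costs gives
$D^{3/4}\sqrt{\log R}$.

Several ingredients are borrowed. Testing tensor powers of the sample in order to control a
covariance is an idea of~\cite{CCKLW21}. The identity relating parameters, means and symmetrized KL
divergence is classical and underlies~\cite{DDK19}. Our rescaling is a regularized M-estimator of
scatter~\cite{Mar76}, a relative of Forster's transform~\cite{For02}. Entropy bounds for functions of
small $L^1$ norm in a subspace go back to~\cite{BLM89}. Passing from $\chi^2$-tolerance to a composite
null is the method of~\cite{ADK15}. The new step is the covering bound, Lemma~\ref{lem:net}.

\begin{remark}
We do not determine the optimal exponent at constant $\eps$ and polynomial $R$; it lies in $[2/3,3/4]$.
Also, Theorem~\ref{thm:main} concerns samples only, and the list $\cA$ can be exponentially long. For
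Ising models given by their weights, no polynomial-time identity tester exists in general unless
$\mathrm{RP}=\mathrm{NP}$~\cite{BBCSV20}.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}

\paragraph{Notation and Background}
We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\Fr$ for the Frobenius norm. Note that
$0\preceq A\preceq B$ implies $\|A\|_\Fr\le\|B\|_\Fr$. All implied constants in this section are absolute.
With $\chi^2(p\|q)=\E_q(dp/dq-1)^2$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:chi}
|\E_pf-\E_qf|^2\le\chi^2(p\|q)\,\E_qf^2 .
\end{equation}

\begin{fact}[Sudakov's inequality; see {\cite[Section 7.4]{Ver18}}]\label{fact:sudakov}
Let $S$ be a nonempty bounded subset of a Euclidean space, let $g$ be a standard Gaussian vector, and
let $\omega=\E\sup_{y\in S}\langle g,y\rangle$. For every $t>0$, the set $S$ can be covered by
$\exp(O(\omega^2/t^2))$ balls of radius $t$.
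\end{fact}

We may assume that $L\le D/\eps$. Otherwise $n$ exceeds a large multiple of $D/\eps^2$. The sets
$\{dp'/dq>1\}$ with $p'\in\cE_R$ have VC dimension at most $D+1$, so we can then estimate all their
probabilities to within $\eps/4$~\cite{DL01}. We reject if one of the estimates differs from its value
under $q$ by more than $\eps/2$. Soundness is immediate, and completeness follows from~\eqref{eq:chi}.

\paragraph{Mean Testing}
The first lemma extends the tester of~\cite{DKP23} to arbitrary alternatives. A fourth moment bound
takes the place of the Carbery--Wright inequality used there.

\begin{lemma}\label{lem:mean}
Let $\Psi$ map $\cX$ to a Euclidean space, with $\|\Psi\|^2\le K$, $\E_q\Psi\Psi^\top\preceq I$ and
$\E_q\|\Psi\|^2\le m$, where $m\ge1$. For every accuracy $\delta\in(0,1]$ there is a test with
$O(\sqrt m/\delta^2+\sqrt K/\delta)$ samples that, with probability at least $9/10$, accepts if
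$\chi^2(p\|q)\le\delta^2/400$ and rejects if $\|\E_p\Psi-\E_q\Psi\|\ge\delta$.
\end{lemma}

\begin{proof}
Let $X=\Psi-\E_q\Psi$ have mean $\mu$ and covariance $\Sigma$ under $p$, and let $U=X-\mu$. Both $X$ and $U$
have norm at most $b=2\sqrt K$. Put $s=\lceil400(\sqrt m/\delta^2+b/\delta)\rceil$. Let $\bar X$ and $\bar Y$ be
independent averages of $s$ copies of $X$ drawn under $p$, and let $Z=\langle\bar X,\bar Y\rangle$. Write
\[
\Gamma=\E\bar X\bar X^\top=\mu\mu^\top+\Sigma/s,\qquad \kappa=\|\Gamma\|_\Fr,\qquad\text{so that}\quad \E Z^2=\kappa^2 .
\]

Suppose that $\chi^2(p\|q)\le\delta^2/400$. Since $\E_qXX^\top\preceq I$, applying~\eqref{eq:chi} to linear
functions of $X$ gives $\|\mu\|^2\le\delta^2/400$. If $\|A\|_\Fr=1$, then
$\E_q(X^\top AX)^2\le b^2\E_q\|AX\|^2\le b^2$. So~\eqref{eq:chi} also gives
\[
\|\Sigma\|_\Fr\le\|\E_pXX^\top\|_\Fr\le\|\E_qXX^\top\|_\Fr+b\delta\le\sqrt m+b\delta .
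\]
Therefore $\kappa\le\delta^2/200$, and $\Pr[|Z|\ge\delta^2/2]\le10^{-4}$ by Markov's inequality.

Suppose instead that $\|\mu\|\ge\delta$. Then $\kappa\ge\delta^2\ge b^2/s^2$. Centered i.i.d.\ vectors $V_i$ satisfy
$\E\|\sum_{i\le s}V_i\|^4\le s\E\|V_1\|^4+3s^2(\E\|V_1\|^2)^2$. Together with $\|x+y\|^4\le8\|x\|^4+8\|y\|^4$,
this shows that for every matrix $A$,
\begin{equation}\label{eq:four}
\E\|A\bar X\|^4\le24\big(\tr A\Gamma A^\top\big)^2+8s^{-3}\E\|AU\|^4 .
\end{equation}
Let $U,U'$ be independent copies, independent also of $\bar Y$. Since $\|\Sigma/s\|_\Fr\le\kappa$,
\[
s^{-3}\E(U^\top\Gamma U)^2\le\frac{b^2}{s^2}\,\kappa\,\tr(\Gamma\Sigma/s)\le\kappa^4,
\qquad
s^{-6}\E\langle U,U'\rangle^4\le\frac{b^4}{s^4}\|\Sigma/s\|_\Fr^2\le\kappa^4 .
\]
Apply~\eqref{eq:four} to $\bar X$ with $A=\bar Y^\top$, and then to $\bar Y$ with $A=\Gamma^{1/2}$ and with $A=U^\top$:
\[
\E Z^4\le24\,\E\|\Gamma^{1/2}\bar Y\|^4+8s^{-3}\E\langle U,\bar Y\rangle^4
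\le24\cdot32\kappa^4+8\cdot32\kappa^4=1024\kappa^4 .
\]
By the Paley--Zygmund inequality, $\Pr[|Z|\ge\delta^2/2]\ge\Pr[Z^2\ge\kappa^2/4]\ge5\cdot10^{-4}$. A constant
number of independent copies of $Z$ distinguishes the two cases.
\end{proof}

\paragraph{Rescaling the Statistics}
For $p\in\cE_R$, the function $H=\log(dp/dq)$ satisfies $\max(H,0)\le e^H$. Hence
\begin{equation}\label{eq:l1}
\E_q|H|\le\KL(q\|p)+2\le2R .
\end{equation}
Let $T$ be a vector whose entries form a basis of $\operatorname{span}(1,T_1,\dots,T_D)\cap L^1(q)$, modulo
equality almost everywhere. It has at most $m=D+1$ entries. Each $p\in\cE_R$ has a unique $\theta_p$ with
$\log(dp/dq)=\langle\theta_p,T\rangle$. The set of these $\theta_p$ is bounded, by~\eqref{eq:l1} and the
equivalence of norms in finite dimension.

For the next two lemmas, fix $\alpha\in(0,1]$, a set $\Omega$ with $q(\Omega)\le\alpha$, and $\delta\in(0,1/2]$.
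Put $K=2m/\alpha$.

\begin{lemma}\label{lem:scale}
There are a weight $w:\cX\to[0,1]$ vanishing off $\Omega$, a vector-valued map $\phi$, and vectors $v_p$ for
$p\in\cE_R$, with the following properties. Write $F=\{w=1\}$ and $\Sigma_p=\E_p\phi\phi^\top$.
\begin{enumerate}
\item[(a)] $\|\phi\|^2\le K$, \ $\Sigma_q\prec I$, \ $\E_q\|\phi\|^2\le m$ \ and \ $q(\Omega\setminus F)\le\alpha/2$.
\item[(b)] $\langle v_p,\phi\rangle=w\log(dp/dq)$, \ $\|(I-\Sigma_q)v_p\|\le\delta$ \ and \ $\|v_p\|\le3R\sqrt K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\gamma>0$ with $\gamma\|\theta_p\|^2\le\delta^2$ for all $p\in\cE_R$. Let $h(t)=\int_0^t\min(1,K/x)\,dx$. For
positive definite $M$, consider
\[
\Phi(M)=\log\det M-\int_\Omega h(T^\top MT)\,dq-\gamma\tr M .
\]
The integral is finite because $h(t)\le2\sqrt{Kt}$. The gradient of the integrand is
$h'(T^\top MT)\,TT^\top$, of norm at most $K/\lambda_{\min}(M)$, so we may differentiate under the integral.
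Since $h\ge0$, the function $\Phi$ tends to $-\infty$ when an eigenvalue of $M$ tends to $0$ or $\infty$. It
therefore has a maximizer $M$, and at this point
\[
M^{-1}=\E_q[w^2TT^\top]+\gamma I,\qquad\text{where } w=\one_\Omega\sqrt{h'(T^\top MT)} .
\]
Set $\phi=wM^{1/2}T$ and $v_p=M^{-1/2}\theta_p$. Then $I-\Sigma_q=\gamma M\succ0$, so
$\E_q\|\phi\|^2=\tr\Sigma_q\le m$. Also $\|\phi\|^2\le K$, with equality on $\Omega\setminus F$. Thus
$q(\Omega\setminus F)\le m/K=\alpha/2$, which proves (a).

The first claim of (b) is immediate. Next, $v_p^\top(I-\Sigma_q)v_p=\gamma\|\theta_p\|^2\le\delta^2$. This gives the
second claim, because $0\preceq I-\Sigma_q\preceq I$. Finally, by~\eqref{eq:l1},
\[
\|v_p\|^2\le\E_q\langle v_p,\phi\rangle^2+\delta^2\le\sqrt K\|v_p\|\cdot2R+1,
\]
which gives the third.
\end{proof}

\paragraph{Covering the Survivors}
The members of the family that may escape the moment test, and that do not put too much mass on
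$\Omega$, lie in
\[
\cP=\big\{p\in\cE_R:\ \|\E_p\phi-\E_q\phi\|\le\delta,\ \ \|\Sigma_p-\Sigma_q\|_\Fr\le\delta\sqrt K,\ \ p(\Omega)\le2\alpha\big\}.
\]
A volume argument would cover $\cP$ at a cost proportional to $m$ per scale. The next lemma replaces
$m$ by roughly $\delta^2K$.

\begin{lemma}\label{lem:net}
There is a set $\cN\subseteq\cP$ with
\[
\log|\cN|=O\big(\delta^2K\log(K/\delta)\log(RK/\delta)\big)
\]
such that every $p\in\cP$ has some $\hat p\in\cN$ with $\int_F|dp-d\hat p|\le40\delta\sqrt\alpha$.
\end{lemma}

\begin{proof}
Let $p,\hat p\in\cP$, and write $v=v_p-v_{\hat p}$ and $H=\log(dp/d\hat p)$. Then $\langle v,\phi\rangle=wH$, and so
\begin{equation}\label{eq:skl}
\E_{\hat p}\big[wH(e^H-1)\big]=\langle v,\E_p\phi-\E_{\hat p}\phi\rangle\le2\delta\|v\| .
\end{equation}
Fix $\hat p\in\cP$ and $r\ge400\delta$, and let $S=\{v_p-v_{\hat p}:p\in\cP,\ \|v_p-v_{\hat p}\|\le r\}$. We claim that
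\begin{equation}\label{eq:local}
S\text{ can be covered by }\exp\big(O(\delta^2K\log(K/\delta))\big)\text{ balls of radius }r/4 .
\end{equation}

\emph{Step 1: using the means.}
Let $v\in S$ and $u=\langle v,\phi\rangle=wH$. Every real $t$ satisfies $t(e^t-1)\ge t^2/(1+|t|)$. Since $0\le w\le1$,
\[
wH(e^H-1)\ge\frac{wH^2}{1+|H|}\ge\frac{u^2}{1+|u|} .
\]
Split $u$ into $u_1=u\one\{|u|\le1\}$ and $u_2=u\one\{|u|>1\}$. Then~\eqref{eq:skl} gives
\begin{equation}\label{eq:split}
\E_{\hat p}u_1^2\le4\delta r\qquad\text{and}\qquad\E_{\hat p}|u_2|\le4\delta r .
\end{equation}

\emph{Step 2: using the second moments.}
Let $\Delta=\Sigma_{\hat p}-\Sigma_q$. We have $I+\Delta\succ\Sigma_{\hat p}\succeq0$, so $B=(I+\Delta)^{1/2}$ is invertible.
Since $|\sqrt{1+t}-1|\le|t|$ for $t\ge-1$,
\begin{equation}\label{eq:frob}
\|B-I\|_\Fr\le\|\Delta\|_\Fr\le\delta\sqrt K .
\end{equation}
For every vector $a$, Cauchy--Schwarz and~\eqref{eq:split} give
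\[
\langle a,\E_{\hat p}[u_1\phi]\rangle\le2\sqrt{\delta r}\,(a^\top\Sigma_{\hat p}a)^{1/2}\le2\sqrt{\delta r}\,\|Ba\| .
\]
Hence $\E_{\hat p}[u_1\phi]=Bz$ for a vector $z$ with $\|z\|\le2\sqrt{\delta r}\le r/10$. Now
$v=(I-\Sigma_q)v+\Sigma_{\hat p}v-\Delta v$ and $\Sigma_{\hat p}v=\E_{\hat p}[u\phi]$. Therefore
\[
v=\big[(I-\Sigma_q)v+z\big]+y_v,\qquad\text{where}\quad y_v=(B-I)z-\Delta v+\E_{\hat p}[u_2\phi] .
\]
By Lemma~\ref{lem:scale}(b), the term in brackets has norm at most $2\delta+r/10\le r/8$. It remains to cover
$\{y_v:v\in S\}$ by balls of radius $r/8$.

\emph{Step 3: the Gaussian width.}
Let $g$ be a standard Gaussian vector, and let $\tau=\sqrt{2K\log(K/\delta)}$. Using~\eqref{eq:split} and the
pointwise bound $|u_2|\le r\sqrt K$, we get for every $v\in S$
\[
\langle g,y_v\rangle\le r\|(B-I)g\|+r\|\Delta g\|+4\delta r\tau
+r\sqrt K\,\E_{\hat p}\big[|\langle g,\phi\rangle|\,\one\{|\langle g,\phi\rangle|>\tau\}\big] .
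\]
The right side does not depend on $v$. By~\eqref{eq:frob}, each of its first two terms has expectation at
most $r\delta\sqrt K$. A centered Gaussian $\xi$ of variance at most $K$ satisfies
$\E[|\xi|\one\{|\xi|>\tau\}]\le\sqrt Ke^{-\tau^2/(2K)}=\delta/\sqrt K$. So the last term has expectation at most
$r\delta$. Altogether,
\[
\E\sup_{v\in S}\langle g,y_v\rangle=O\big(r\delta\sqrt{K\log(K/\delta)}\big),
\]
and Fact~\ref{fact:sudakov} with $t=r/8$ proves~\eqref{eq:local}.

\emph{Step 4: iterating over scales.}
A ball of radius $r/4$ that meets $S$ lies in a ball of radius $r/2$ centered at a point of $S$. We can
therefore apply~\eqref{eq:local} again around each new center. By Lemma~\ref{lem:scale}(b), the set
$\{v_p:p\in\cP\}$ lies in the ball of radius $3R\sqrt K$ around its element $v_q=0$. After
$O(\log(RK/\delta))$ halvings we obtain a set $\cN\subseteq\cP$ of the stated size such that every $p\in\cP$ has
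some $\hat p\in\cN$ with $\|v_p-v_{\hat p}\|\le400\delta$.

For such a pair, the right side of~\eqref{eq:skl} is at most $800\delta^2$. The integrand on the left is
nonnegative, and $w=1$ on $F$. Using $t(e^t-1)\ge2(e^t-1)^2/(e^t+1)$ and Cauchy--Schwarz, we conclude that
\[
\Big(\int_F|dp-d\hat p|\Big)^2\le\big(p(F)+\hat p(F)\big)\,\E_{\hat p}\Big[\one_F\frac{(e^H-1)^2}{e^H+1}\Big]
\le4\alpha\cdot400\delta^2 . \qedhere
\]
\end{proof}

The theorem follows by combining the three lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider round $j$ of Algorithm~\ref{alg:tester}. By Lemma~\ref{lem:scale}(a) and induction,
$q(\Omega)\le\alpha$. The parameters satisfy $\eta\le\eps/8\le\alpha$ and
$\delta\le\eta/(320\sqrt\alpha)\le\sqrt\alpha/320$.

The map $\Psi$ meets the hypotheses of Lemma~\ref{lem:mean}. Indeed, $\|\Psi\|\le\|\phi\|$. Moreover,
$\E_q\langle a,\phi\rangle^2\le\|a\|^2$ and $\E_q(\phi^\top A\phi)^2/K\le\E_q\|A\phi\|^2\le\|A\|_\Fr^2$. These two
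bounds and the triangle inequality in $L^2(q)$ give $\E_q\Psi\Psi^\top\preceq I$.

One run of the moment test uses $O(\sqrt m/\delta^2)$ samples, because $\delta\le\sqrt\alpha$. For one run of the
scan test we use $s=\lceil C_0\alpha\log(2|\cA|)/\eta^2\rceil$ samples, where $C_0$ is a large constant. Since
$L\le D/\eps$, the ratio $K/\delta$ is polynomial in $D/\eps$. So Lemma~\ref{lem:net} gives
$\log|\cN|=O(\delta^2KL^2)$. One run of both tests therefore uses
\[
O\Big(\frac{\sqrt m}{\delta^2}+\frac{\alpha}{\eta^2}+\frac{\delta^2mL^2}{\eta^2}\Big)
=O\Big(\frac{\alpha\sqrt m}{\eta^2}+\frac{m^{3/4}L}{\eta}\Big)
=O\Big(\frac{2^{-j/2}\sqrt m}{\eps^2}+\frac{m^{3/4}LJ}{\eps}\Big)
\]
samples. We take enough independent runs, $O(j+1)$ in number, that a majority vote reduces an error
probability of $1/10$ to $2^{-j}/40$. If $C$ is large, then every round fits in $n$ samples, and also
$n\ge800\sqrt D/\delta^2$ in every round. The rounds may share their samples, since we combine them only by
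a union bound.

\paragraph*{Completeness}
Suppose that $\chi^2(p\|q)\le\sqrt D/n$. In every round this is at most $\delta^2/800$. By
Lemma~\ref{lem:mean}, a run of the moment test accepts with probability at least $9/10$.

Each $A\in\cA$ lies in $\Omega$, so~\eqref{eq:chi} gives $|p(A)-q(A)|\le\delta\sqrt\alpha\le\eta/320$. In particular,
$p(A)\le2\alpha$. By Bernstein's inequality and $\eta\le\alpha$, the frequency of $A$ is within $\eta/10$ of $p(A)$
except with probability $2\exp(-c\,s\eta^2/\alpha)$, for an absolute constant $c>0$. By a union bound over
$\cA$, a run of the scan test accepts with probability at least $9/10$. The algorithm thus rejects with
probability at most $\sum_j2\cdot2^{-j}/40\le1/10$.

\paragraph*{Soundness}
Suppose that $p\in\cE_R$ and $\TV(p,q)\ge\eps$. Write $F_j$ and $\eta_j$ for the values of $F$ and $\eta$ in round
$j$. The complement of $\bigcup_jF_j$ has $q$-mass at most $2^{-J}\le\eps/2$. Since
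$\TV(p,q)=\int(dq-dp)_+$,
\[
\sum_j\int_{F_j}|dp-dq|\ge\frac\eps2>\frac{\eps}{16}\Big(\frac1{1-2^{-1/4}}+1\Big)\ge\sum_j\eta_j .
\]
So there is a round in which $\int_F|dp-dq|\ge\eta$. Fix such a round.

If $p$ violates one of the two moment conditions that define $\cP$, then
$\|\E_p\Psi-\E_q\Psi\|\ge\delta/\sqrt2$. In that case a run of the moment test rejects with probability at
least $9/10$.

Otherwise, we show that some $A\in\cA$ has $t:=|p(A)-q(A)|>\eta/4$. If $p(\Omega)>2\alpha$, take $A=\Omega$. If not,
then $p\in\cP$, and Lemma~\ref{lem:net} provides $\hat p\in\cN$ with $\int_F|dp-d\hat p|\le\eta/8$. Hence
$\int_F|d\hat p-dq|\ge7\eta/8$. One of the two sets that $\hat p$ contributes to $\cA$ then has
$|\hat p(A)-q(A)|\ge7\eta/16$, and for this set $t\ge5\eta/16$.

The frequency of $A$ has variance at most $(\alpha+t)/s$. By Chebyshev's inequality, it is within $t/2$ of
$p(A)$ except with probability $4(\alpha+t)/(st^2)\le1/10$. So a run of the scan test rejects with
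probability at least $9/10$. In both cases, the algorithm rejects with probability at least $9/10$.
\end{proof}

\section{Proof of Corollary~\ref{cor:ising}}

Take the nonconstant monomials of degree at most $k$ as the statistics, and pad them with zeros so that
$D=d^k$. Every point has $p(x)\ge2^{-d}e^{-2D\beta}$. Hence $\KL(q\|p)\le R:=2+d+2D\beta$ for every
distribution $q$ on $\{\pm1\}^d$. Part (i) is now Theorem~\ref{thm:main}.

For part (ii), let $n\ge d$ be the sample size in Theorem~\ref{thm:main}, rounded up. Draw $N=20n$ further
samples, and let $N_i$ count those with $x_i=1$. Let $q$ be the product distribution with
$q(x_i=1)=(N_i+1)/(N+2)$. It has full support, so $p\in\cE_R$. Run the tester with this $q$.

If $p$ is $\eps$-far from all product distributions, then it is $\eps$-far from $q$, and the tester rejects
with probability at least $9/10$. Suppose that $p$ is a product distribution. A binomial variable $Y$ with
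parameters $N$ and $a>0$ has $\E[1/(Y+1)]\le1/((N+1)a)$. So the marginals satisfy
$\E[1+\chi^2(p_i\|q_i)]\le(N+2)/(N+1)$. The counts $N_i$ are independent, and $1+\chi^2$ is multiplicative
over products. Therefore
\[
\E\chi^2(p\|q)\le e^{d/N}-1\le\frac{2d}{N}\le\frac{\sqrt D}{10n} .
\]
By Markov's inequality and Theorem~\ref{thm:main}, the tester accepts with probability at least $4/5$. \qed

\section{Proof of Proposition~\ref{prop:lower}}

We hide a product of three random signs in a family of small dimension, and then apply the second
moment method~\cite{IS03,Pan08}. The dimension is saved by making one term of a convolution dominate the
others, as in degenerations of bilinear maps~\cite{Str87}.

\paragraph{The Family}
Let $b\ge2$ be a power of two and let $k\ge1$. Put $G=\{0,\dots,b-1\}^k$, $N=b^k$ and $\lambda=2b$. Let
$(h_{\sigma,a})_{\sigma,a\in G}$ be a Hadamard matrix. The number of $u\in\mathbb Z^k$ with $\|u\|^2<k$ is at most
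$e^k(\sum_{t\in\mathbb Z}e^{-t^2})^k\le5^k$. A greedy choice thus gives $\cC\subseteq G$ with $|\cC|\ge N/5^k$ and
all pairwise squared distances at least $k$. For $a\in\cC$ and $\tau\in\{\pm1\}^G$, extended by zero to
$\mathbb Z^k$, define
\[
Q_{a,\tau}(x,\sigma)=\sum_{s\in\cC}h_{\sigma,s}\,\tau(x+s-a)\,\lambda^{2\langle a,x\rangle-\|s-a\|^2},\qquad x,\sigma\in G .
\]
Since $N\lambda^{-k}\le1/2$, the term $s=a$ is at least twice as large as all the others together. So
$Q_{a,\tau}(x,\sigma)$ has sign $h_{\sigma,a}\tau(x)$, and $1/2\le|Q_{a,\tau}|\le2\lambda^{2kb^2}$. With $i=x+s$, the
exponent equals $2\langle a,i\rangle-\|a\|^2-\|i-x\|^2$. Hence every $Q_{a,\tau}$ is a linear combination of the
functions
\[
\psi_i(x,\sigma)=\one\{i-x\in\cC\}\,h_{\sigma,i-x}\,\lambda^{-\|i-x\|^2},\qquad i\in\{0,\dots,2b-2\}^k .
\]

Let $q$ be the law of $(j,x,\sigma,z,y,\zeta)$, where $(j,x,\sigma,z,y)$ is uniform on $G^4\times\{\pm1\}$ and $\zeta$ is
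an independent Bernoulli variable of mean $4\eps$. A key $\omega$ consists of $a_j\in\cC$ and
$\tau_j,\nu_j\in\{\pm1\}^G$ for each $j\in G$. Put
\[
\ell_\omega=h_{\sigma,a_j}\tau_j(x)\nu_j(z),\qquad
S_\omega=|Q_{a_j,\tau_j}(x,\sigma)|-y\,\nu_j(z)\,Q_{a_j,\tau_j}(x,\sigma),
\]
and define $p_\omega$ by $dp_\omega/dq=\exp\big(\zeta(\log2-NS_\omega)\big)/Z_\omega$, where $Z_\omega$ normalizes. These
distributions lie in the exponential family with statistics
\[
\zeta,\qquad \zeta\,\one\{(j,x,\sigma)=c\}\ \ (c\in G^3),\qquad \zeta y\,\psi_i(x,\sigma)\,\one\{(j,z)=c\}\ \ (c\in G^2,\text{ all }i).
\]
There are at most $2^{k+1}N^3$ statistics.

We have $S_\omega=0$ when $y=\ell_\omega$, and $S_\omega\ge1$ otherwise. Thus $1\le Z_\omega\le1+4\eps e^{-N}$, and
$\KL(q\|p_\omega)\le N^{O(b^2)}$. Define $p^*_\omega$ by $dp^*_\omega/dq=1+\zeta y\ell_\omega$. Then
$p_\omega\ge p^*_\omega/Z_\omega$, so $\TV(p_\omega,p^*_\omega)\le4\eps e^{-N}$. Since $\TV(p^*_\omega,q)=2\eps$, it follows
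that $\TV(p_\omega,q)\ge\eps$.

\paragraph{The Second Moment}
For independent uniform keys $\omega$ and $\omega'$,
\[
\E_q\Big[\frac{dp^*_\omega}{dq}\frac{dp^*_{\omega'}}{dq}\Big]=1+\frac{4\eps}N\sum_{j\in G}\one\{a_j=a'_j\}\,\xi_j\xi'_j .
\]
Here the $\xi_j$ and $\xi_j'$ are averages of $N$ uniform signs, independent of each other and of the $a_j$
and $a_j'$. Suppose that $t:=4\eps n/N^2\le5^{-k/2}/10$, and let $g$ be a standard Gaussian. Two uses of
$\E e^{c\xi_j}\le e^{c^2/(2N)}$ give
\[
\E e^{tN\xi_j\xi_j'}\le\E e^{t^2N\xi_j^2/2}=\E e^{t\sqrt Ng\xi_j}\le\E e^{t^2g^2/2}=(1-t^2)^{-1/2}\le1+t^2 .
\]
Using $(1+c)^n\le e^{nc}$ for $c\ge-1$, we obtain
\[
1+\chi^2\big(\E_\omega(p^*_\omega)^{\otimes n}\,\big\|\,q^{\otimes n}\big)\le\big(1+t^2/|\cC|\big)^N\le e^{1/100} .
\]
This mixture is therefore within total variation distance $0.06$ of $q^{\otimes n}$. Replacing $p^*_\omega$ by
$p_\omega$ adds at most $4\eps ne^{-N}\le N^2e^{-N}/10\le0.06$. The total is less than $1/3$, so no tester with
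$n$ samples succeeds.

Thus $\Omega((b^2/\sqrt5)^k/\eps)$ samples are needed for a family with at most $2(2b^3)^k$ statistics. Choose
$b$ so that $\log(b^2/\sqrt5)/\log(2b^3)\ge2/3-\gamma$. Then take the largest $k$ with $2(2b^3)^k\le D$, and pad
the statistics with zeros. \qed

\end{document}
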